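\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{notation*}{Notation}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}

\begin{document}

\title{Reaching Stable Outcomes:\\
Existence of Convergent Equilibria in a Class of\\
Entry Games with Private Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Static entry models treat observed market structures as resting points of an adjustment process. We show that privately informed, forward-looking firms can reach such a point on their own. A firm's profit is an additive shock plus a firm-specific nonincreasing function of the number of active firms. Signals are finite and have full joint support, and firms need not know their own shocks. Entry opportunities arrive at random, exit is free, re-entry is unlimited, and there is a public randomization device. For any number of firms, any discount factors, and any positive entry costs, the game has a Nash equilibrium in which entry and exit stop in finite time with probability one. The outcome differs from a rational expectations equilibrium of the given information structure, in the sense of Koh (2023), by at most a constant times the entry cost. If firms know their own shocks and entry costs are small, it is exactly a complete information pure strategy Nash equilibrium. Other equilibria can cycle forever, and the threats we use off the equilibrium path need not be sequentially rational.
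\end{abstract}

\section{Introduction}

The set of firms serving a local market often stays the same for years. Following \citet{br}, \citet{berry}, and \citet{ct}, empirical work reads such a configuration as a long-run equilibrium: those inside make money, and those outside would not. \citet{koh} extends this reading to incomplete information. In his \emph{rational expectations equilibrium}, an outcome function maps the firms' signals into a market structure, and no firm wishes to move after seeing the structure and drawing inferences from it. His \emph{Bayes stable equilibrium} collects these outcomes across information structures and can be taken to data.

The outcome function is not derived from anyone's decisions. Koh leaves open whether there is a noncooperative adjustment process that converges to stable outcomes. The question has an easy half: a market placed at a stable outcome can remain there. The hard half is to get there from an arbitrary starting point, when firms have only their own signals and what they see their rivals do.

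Forward-looking firms have reasons to obstruct this process. A chain that knows a location to be good may withdraw so that its rival concludes the opposite, planning to return later. A weak firm may imitate a strong one in order to outlast a competitor. Firms may also take turns as monopolists. Beliefs converge, being martingales, but this does not make actions converge. Nor can one simply select the myopic adjustment rule, since it is generally not an equilibrium when actions influence rivals' beliefs.

Our main result, Theorem \ref{thm:main}, is that a convergent equilibrium nevertheless exists. We use Berry's payoffs, in which firms are heterogeneous and competition depends on the number of active firms. The information structure can be any finite one in which all signal profiles have positive probability. Firms receive entry opportunities at a common random rate and may exit before each round of trade. They observe a public randomization device but have no mediator. For all discount factors and all positive entry costs, however small, there is a Nash equilibrium with finitely many entries and exits almost surely.

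Theorem \ref{thm:limit} identifies the limit. Its distance from a rational expectations equilibrium of the \emph{original} information structure is at most proportional to the entry cost. When firms know their own shocks and entry costs are small, the limit is exactly a pure strategy Nash equilibrium of the complete information game, although no firm is told its rivals' shocks. Theorem \ref{thm:learning} gives the corresponding result, under a similar support condition, when firms discover their own shocks by operating.

The proof rations moves. A change of status is tolerated only when some type of the moving firm could not otherwise be kept in place, and any other change triggers retaliation. The types that count are those for which the firm's past conduct was optimal. The rationing rule and the strategies are found together as a fixed point. We then show that a firm that cycled forever would have to keep leaving the market when its most optimistic such type strictly prefers to stay.

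These are existence results for Nash equilibrium. Behavior is optimal at every history on the equilibrium path, but retaliation need not be credible. We show by example that some equilibria never converge, and that convergence can be impossible when profits depend on the identities of the rivals.

\subsubsection*{Related Literature}

The closest convergence results concern social learning. \citet{rsv} and \citet{mmst} show that long-run equilibrium actions are optimal given long-run information, and the latter use this to justify a static solution concept. Their models have no payoff externalities. With payoff externalities, \citet{kl} and \citet{jordan} give conditions under which play approaches equilibrium play of the \emph{repeated} game, which may cycle forever. \citet{ch} construct myopic paths to stability in matching with incomplete information. We are not aware of an earlier theorem that gives convergence of actions with reversible moves, payoff externalities, interdependent private information, and arbitrary discounting.

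Exit under private information is studied by \citet{ft}, \citet{bk}, \citet{tak}, \citet{cm}, and \citet{cp}. Exit is final in these models, so actions converge by construction, and a firm that has left cannot act on what it learns afterwards. \citet{ac} and \citet{acy} characterize Markov perfect entry and exit dynamics under complete information.

Several ingredients are borrowed. Random move opportunities are used by \citet{abbe}. Hit-and-run entry is the argument of \citet{bpw}. Minmax threats, and the need to track types that have probability zero, are familiar from \citet{hart}. Determining a rule of play within the fixed point is in the spirit of \citet{sz}. The merging argument is that of \citet{bd}.

Section \ref{sec:model} describes the model. Section \ref{sec:conv} presents the convergence theorem, and Section \ref{sec:long} characterizes long-run outcomes. Section \ref{sec:concl} concludes. Proofs are collected in Appendix \ref{sec:proofs}.

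\begin{notation*}
We write $x^{+}=\max\{x,0\}$ and $|a|=\sum_i a_i$. The set of probability distributions on a finite set $\mathcal{Y}$ is $\Delta(\mathcal{Y})$.
\end{notation*}

\section{Model}\label{sec:model}

\subsection{Entry Games of Incomplete Information}

There are firms $i=1,\dots,I$. Firm $i$ is active ($a_i=1$) or inactive ($a_i=0$), and $\mathcal{A}=\{0,1\}^I$. A \emph{basic game} $G$ consists of a finite set $\mathcal{E}\subset\mathbb{R}^I$ of shock vectors, a prior $\psi\in\Delta(\mathcal{E})$, and payoffs $u_i(a,\varepsilon)$. An \emph{information structure} $S$ consists of finite sets of signals, or types, $\T_i$ and a map $\pi:\mathcal{E}\to\Delta(\T)$, where $\T=\times_i\T_i$. Let $p(\varepsilon,t)=\psi(\varepsilon)\pi(t|\varepsilon)$, with marginal $p(t)$.

\begin{assumption}[Competition through the number of firms]\label{as:pay}
For each $i$ there is a nonincreasing function $v_i:\{1,\dots,I\}\to\mathbb{R}$ such that
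$u_i(a,\varepsilon)=a_i\left(v_i(|a|)+\varepsilon_i\right)$.
\end{assumption}

\begin{assumption}[Full support]\label{as:supp}
$p(t)>0$ for every $t\in\T$.
\end{assumption}

Apart from Assumption \ref{as:supp}, shocks and signals may be correlated in any way. In particular, a firm may know more about a rival's shock than the rival does. It is enough that Assumption \ref{as:supp} hold conditional on each value of a publicly observed signal, because the results can then be applied to each value separately.

\begin{example}[Two-firm entry game]
In the application of \citet{koh}, $I=2$ and $v_i(2)-v_i(1)$ is the spillover effect on firm $i$. Assumption \ref{as:pay} says that both effects are nonpositive. Let $\psi$ have full support on a product grid. Assumption \ref{as:supp} then holds if neither firm observes anything ($S^{null}$), if only firm 1 observes its shock ($S^{1P}$), and if each firm observes its own shock ($S^{private}$). Complete information is covered by conditioning on the public signal $\varepsilon$. $\blacksquare$
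\end{example}

\subsection{Stable Outcomes}

A \emph{decision rule} is a map $\sigma:\mathcal{E}\times\T\to\Delta(\mathcal{A})$. An \emph{outcome function} is a decision rule that does not depend on $\varepsilon$.

\begin{defn}[\citealp{koh}]
A decision rule $\sigma$ is a \emph{Bayes stable equilibrium} of $(G,S)$ if
\begin{equation}\label{eq:bse}
\sum_{\varepsilon,t_{-i}}p(\varepsilon,t)\,\sigma(a|\varepsilon,t)\left[u_i(1-a_i,a_{-i},\varepsilon)-u_i(a,\varepsilon)\right]\le 0,\qquad\forall i,t_i,a.
\end{equation}
An outcome function that satisfies \eqref{eq:bse} is a \emph{rational expectations equilibrium} of $(G,S)$.
\end{defn}

Condition \eqref{eq:bse} says that a firm that sees its own signal and the whole market structure does not gain by changing its status.

\subsection{The Adjustment Game}

Fix discount factors $\beta_i\in(0,1)$, entry costs $c_i>0$, and a probability $\lambda\in(0,1/I)$. Let $\mu=1-I\lambda$. At date $0$, Nature draws $(\varepsilon,t)$ from $p$ once and for all, and firm $i$ observes $t_i$. The market starts at a publicly known profile $a^0$, such as the empty market. At each date $s=1,2,\dots$, exactly one of the following events occurs, independently of $(\varepsilon,t)$ and of the past.
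\begin{itemize}
\item With probability $\lambda$ for each $i$, firm $i$ is \emph{drawn}. If it is inactive, it may enter by paying $c_i$.
\item With probability $\mu$, the date is a \emph{trading date}. The active firms decide, in the order of their indices, whether to stay or to exit at no cost. Those that stay then trade, and each firm receives $u_i(a,\varepsilon)$ at the resulting profile $a$.
\end{itemize}
We call an occasion on which a firm can change its status a \emph{turn}. Before each turn, all firms see an independent uniform draw from $[0,1)$. The events above and all choices are public. As in the static model, firms learn about $\varepsilon$ only from their signals and from each other's actions; Section \ref{sec:learning} lets them observe their profits. Firm $i$ maximizes the expected sum of its profits net of entry costs, discounted by $\beta_i$. An \emph{equilibrium} is a Bayes Nash equilibrium of this game.

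A firm may enter and exit any number of times. It can also always leave after a rival's entry and before the next round of trade. Let $a^s$ be the profile at the end of date $s$.

\begin{defn}[Settling]
An equilibrium \emph{settles} if, with probability one, $a^s$ is constant from some date on. The limit is denoted $a^\infty$, and $\sigma(a|\varepsilon,t)=\P(a^\infty=a\,|\,\varepsilon,t)$ is the \emph{long-run decision rule}.
\end{defn}

Since play depends on $\varepsilon$ only through $t$, the long-run decision rule is an outcome function.

\section{Convergence}\label{sec:conv}

\subsection{Existence of a Settling Equilibrium}

\begin{thm}[Convergence]\label{thm:main}
Suppose Assumptions \ref{as:pay} and \ref{as:supp} hold. For all discount factors $\beta_i\in(0,1)$, all entry costs $c_i>0$, every $\lambda\in(0,1/I)$, and every initial profile, the adjustment game has an equilibrium that settles.
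\end{thm}

Entry costs alone do not produce this conclusion. Say that a firm \emph{retaliates} if it enters at its first opportunity and never exits.

\begin{example}[Taking turns]\label{ex:turns}
There are two identical firms and no shocks, with $v_i(1)=1$, $v_i(2)=d>0$, and $c<\beta\mu$. The only stable outcome is $(1,1)$. Let firm 1 be initially active. Suppose that an inactive firm enters whenever it is drawn, and that a firm exits exactly when both firms begin a trading date active and it has been active longer. A deviation makes the other firm retaliate. If $d/(1-\beta)\le\beta\lambda(\beta\mu-c)$, this is an equilibrium (Appendix \ref{sec:ex}). Entry and exit never stop, and the two firms never trade together. $\blacksquare$
\end{example}

Under complete information one can discard such an equilibrium and write down a convergent one directly. With private information this is no longer possible. Any path of play that is available to one type can be imitated by the others, so changing the continuation after one history changes behavior and beliefs at earlier ones.

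\subsection{Idea of the Construction}

We use the public draws to declare each turn \emph{open} or \emph{closed}. A firm chooses freely at an open turn. If it changes its status at a closed turn, all rivals retaliate. Retaliation has limited force, because an entrant may trade profitably before its rivals arrive. Let $w_i(m,e)$ be what an active firm can still earn under retaliation when it has $m$ active rivals and expects its shock to be $e$.

Call a type \emph{live} if every free choice the firm has made so far was optimal for that type. A live type may have posterior probability zero. Roughly, we open an exit turn only if some live type is unprofitable at the current number of firms. We open an entry turn only if some live type values waiting at no more than $w_i-c_i$.

Suppose that entry and exit went on forever, and let $n$ be the smallest number of active firms that recurs. Some firm $i$ then repeatedly exits and leaves $n$ rivals behind. Since these exit turns are open, it has a live type that is unprofitable with $n$ rivals. Since it also keeps returning, it has a live type that is profitable with $n$ rivals.

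The main difficulty is that different types might justify its return after different histories, each benefiting from the turns opened for the others. However, once learning has nearly ended, all live types face almost the same future. Their values are then almost affine in $e$, whereas $w_i$ is convex in $e$. It follows that whenever a return is permitted, the \emph{most optimistic} live type values waiting at no more than about $w_i(n,e)-c_i$. This bounds what that type obtains by exiting. By staying it would obtain at least $w_i(n,e)$. Exit is therefore not optimal for it, which contradicts its being live.

\section{Long-Run Outcomes}\label{sec:long}

\subsection{Relationship to Rational Expectations Equilibrium}

Let $\eta=\max_i c_i/(\beta_i\mu)$.

\begin{thm}[Stability of the limit]\label{thm:limit}
Suppose Assumption \ref{as:pay} holds, and consider any equilibrium that settles.
\begin{enumerate}
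\item For all $i$ and all $(t_i,a)$ of positive probability,
\begin{equation}\label{eq:approx}
\E\left[u_i(1-a_i,a_{-i},\varepsilon)-u_i(a,\varepsilon)\;\middle|\;t_i,\ a^\infty=a\right]\le\eta .
\end{equation}
\item There is a constant $K$, depending only on $(G,S)$, such that the long-run decision rule is within $K\eta$ of a rational expectations equilibrium of $(G,S)$.
\item Suppose that $t_i$ reveals $\varepsilon_i$ for every $i$, and that $\eta$ is smaller than every positive value of $v_i(n)+\varepsilon_i$. Then $a^\infty$ is almost surely a pure strategy Nash equilibrium of the complete information game at $\varepsilon$.
\end{enumerate}
\end{thm}

Theorems \ref{thm:main} and \ref{thm:limit} together supply a convergent adjustment process for this class of games. The outcome function is generated by the firms' own entry and exit decisions, and no information is added to $S$. Part 3 shows that the long-run assumption of the complete information entry literature is compatible with private shocks and patient firms. Note that $\eta$ measures the entry cost against the profit of a single trading date. A small $\eta$ is thus a stronger requirement than an entry cost that is small relative to long-run profits.

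\subsection{Relationship to Bayes Stable Equilibrium}

An \emph{expansion} of $S$ is a finite information structure in which each firm observes $t_i$ and an additional signal, with the law of $(\varepsilon,t)$ unchanged. In the next statement the initial profile may depend on a publicly observed signal.

\begin{cor}[Informational robustness]\label{cor:bse}
Suppose Assumption \ref{as:pay} holds, and fix $\lambda$ and the discount factors. A decision rule is a Bayes stable equilibrium of $(G,S)$ if and only if it is the limit of the rules $\P(a^\infty=a\,|\,\varepsilon,t)$ of settling equilibria, along a sequence of adjustment games whose information structures are expansions of $S$ and whose entry costs tend to zero.
\end{cor}

The ``only if'' direction is the easy half of the question, since it starts the market at the desired outcome. It shows that an analyst who knows neither the true information structure nor the initial condition cannot tighten \eqref{eq:bse}.

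\subsection{Learning from Own Profits}\label{sec:learning}

Suppose now that each firm sees its realized profit, so that firm $i$ learns $\varepsilon_i$ the first time it trades. Entry then has an experimentation value, and the long-run decision rule can depend on $\varepsilon$.

\begin{thm}[Observed profits]\label{thm:learning}
Suppose that Assumption \ref{as:pay} holds, that firms observe their own profits, and that the joint support of the pairs $(t_i,\varepsilon_i)$, $i=1,\dots,I$, is the product of their individual supports. For all parameters and initial profiles as in Theorem \ref{thm:main}, there is an equilibrium that settles. It satisfies \eqref{eq:approx}, and its long-run decision rule is within $K\eta$ of a Bayes stable equilibrium of $(G,S)$, where $K$ depends only on $(G,S)$.
\end{thm}

The support condition holds for $S^{null}$, $S^{1P}$, and $S^{private}$ when $\psi$ has full support on a product grid.

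\subsection{The Role of the Payoff Assumption}

Assumption \ref{as:pay} cannot be replaced by the requirements that rivals reduce profits and that a stable outcome exists.

\begin{example}[A stable outcome that cannot be reached]\label{ex:cycle}
There are four firms and a common shock $\xi$, equal to $2$ or $-2$ with equal probability. When active, firm $i\in\{1,2,3\}$ earns $1-2a_{i+1}+\xi$, with indices taken cyclically in $\{1,2,3\}$. Firm 4 earns $-1$ when active and is the only firm that observes $\xi$. The outcome function that selects $(1,1,1,0)$ at $\xi=2$ and the empty market at $\xi=-2$ is a rational expectations equilibrium. Yet if $\eta<1$, no equilibrium of the adjustment game of Section \ref{sec:model} settles (Appendix \ref{sec:ex}). $\blacksquare$
\end{example}

\section{Conclusion}\label{sec:concl}

When competition depends on the number of firms and signals have full support, forward-looking firms can reach an approximately stable outcome by watching each other enter and exit. This is so at every discount factor, even though firms can bluff, conceal good news, and return after leaving.

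Three questions remain open. We do not know whether a settling equilibrium can always be chosen to be sequential. Our proof gives no bound on the time needed to settle, which matters for deciding whether a given cross-section is in its long run. Finally, we show that \emph{some} rational expectations equilibrium of a fixed $(G,S)$ is approached. A characterization of those that can be approached would provide a selection criterion based on the adjustment process itself.

\appendix
\part*{Appendix}

\section{Proofs}\label{sec:proofs}

We use three published results.
\begin{enumerate}
\item[(F1)] \citep{gl} A correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if it has a closed graph and nonempty convex values.
\item[(F2)] \citep[Theorem 2]{bd} If uniformly bounded random variables $Z_s$ converge almost surely to $Z$, and $\sigma$-fields $\F_s$ increase to $\F_\infty$, then $\E[Z_s|\F_s]\to\E[Z|\F_\infty]$ almost surely.
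\item[(F3)] \citep{hof} For every feasible finite system of linear inequalities there is a constant $K$ such that any point violating each inequality by at most $\eta$ lies within $K\eta$ of a solution.
\end{enumerate}
All continuation payoffs are discounted to the current date, and they are uniformly bounded.

\subsection{Proof of Theorem \ref{thm:main}}

\subsubsection{Payoffs under retaliation}

Suppose firm $i$ has $m$ active rivals. Let $m_k$ be the number of rivals that are active now or are drawn during the next $k$ dates. Let $\chi_k$ indicate that the $k$th of those dates is a trading date. Define
\[
w_i(m,e)=\E\sum_{k\ge1}\beta_i^k\,\chi_k\,\big(v_i(m_k+1)+e\big)^{+},\qquad m=0,\dots,I-1,\quad e\in\mathbb{R}.
\]
Because all firms are drawn with the same probability, this depends on the active rivals only through their number. It is a nonnegative linear combination of the functions $(v_i(n)+e)^+$ with $n\ge m+1$. Hence it is nonnegative, continuous and convex in $e$, and zero when $v_i(m+1)+e\le0$. It is nonincreasing in $m$, since enlarging the set of active rivals weakly raises every $m_k$.

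\begin{lem}\label{lem:sec}
Suppose firm $i$ has $m$ active rivals and its current expectation of $\varepsilon_i$ is $e$.
\begin{enumerate}
\item If all rivals retaliate from now on, its expected discounted profit from later dates is at most $w_i(m,e)$.
\item If it is at an exit turn then, whatever the rivals' strategies, it has a strategy that stays at this turn and yields at least $v_i(m+1)+e+w_i(m,e)$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) The rivals' future behavior reveals nothing about $\varepsilon_i$, and $m_k$ of them are active $k$ dates from now. The expected profit from trading at that date is therefore $v_i(m_k+1)+e$.

(2) Let the firm stay today, exit at the first later trading date with $v_i(m_k+1)+e\le0$, and never return. Since $m_k$ is nondecreasing, it trades today and at exactly those later trading dates with $v_i(m_k+1)+e>0$. These dates depend only on Nature's future draws, which are independent of $\varepsilon$. The firm faces at most $m$ rivals today and at most $m_k$ rivals $k$ dates from now. The bound follows because $v_i$ is nonincreasing.
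\end{proof}

\subsubsection{Conventions}

Each turn will be declared open or closed. A \emph{breach} is a change of status at a closed turn. The \emph{record} of a history without a breach lists, in order of occurrence,
\begin{itemize}
\item the start of each trading date;
\item each exit turn, with its declaration and the choice made;
\item each \emph{open} entry turn, with the firm and the choice made.
\end{itemize}
A date at which an active firm is drawn, or at which an entry turn is closed, leaves the record unchanged. We write $h_s$ for the record at the end of date $s$.

A \emph{position} of firm $i$ describes the record at one of its turns. An entry position is a pair $z=(h,i)$, where $h$ is an end-of-date record at which $i$ is inactive. An exit position is a record $z$ that ends within a trading date, with $i$ next to move. Let $n(z)$ be the number of active firms and $|z|$ the length of the record. A function of records is evaluated at $(h,i)$ by evaluating it at $h$. There are countably many positions. We take the sets $\T_i$ to be disjoint, so that a type $\tau$ identifies its firm.

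A \emph{convention} $(\alpha,g)$ assigns to each position $z$ a number $g(z)\in[0,1]$, and to each type $\tau$ of the moving firm a distribution $\alpha(\cdot|z,\tau)\in\Delta(\{0,1\})$. It defines the following strategies. A turn at $z$ is open if and only if the public draw is below $g(z)$. At an open turn, type $\tau$ chooses its status according to $\alpha(\cdot|z,\tau)$. At a closed turn it keeps its status. After the first breach, all other firms retaliate forever, and the behavior of the firm that breached is specified arbitrarily. With the product topology, the set of conventions is a compact convex subset of $\mathbb{R}^{\mathbb{N}}$.

Fix a convention. For a record $x$, let $L_j(x,t_j)$ be the product of the probabilities with which type $t_j$ makes firm $j$'s choices at the open turns in $x$. For $\tau\in\T_i$, put
\[
W(x,\tau)=\sum_{\varepsilon,t_{-i}}p(\varepsilon,\tau,t_{-i})\prod_{j\ne i}L_j(x,t_j).
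\]
Suppose that $W(x,\tau)>0$ and that the rivals follow the convention. Whatever firm $i$'s own strategy, the posterior of type $\tau$ over $(\varepsilon,t_{-i})$ is proportional to the summands above. Let $e(x,\tau)$ be the posterior mean of $\varepsilon_i$.

The continuation problem of type $\tau$ depends on the history only through the record and the current turn, if any. Let $U(h,\tau)$ be its optimal continuation value at an end-of-date record $h$. Let $Q(z,\tau,b)$ be the value of choosing status $b$ at an open turn at $z$ and behaving optimally afterwards. \emph{Both values are suprema over all continuation strategies, including those that breach.} When $W=0$, the product of $W$ with any of these quantities is defined to be zero.

Define the accumulated \emph{regret} of $\tau\in\T_i$ at $x$ by
\[
R(x,\tau)=\sum_{y}W(y,\tau)\Big[\max_b Q(y,\tau,b)-Q(y,\tau,b_y)\Big],
\]
where $y$ runs over the positions of firm $i$'s open turns recorded in $x$, and $b_y$ is the recorded choice. Regret is nonnegative and nondecreasing along every path. Type $\tau$ is \emph{live} at $x$ if $R(x,\tau)=0$. For a position $z$ of firm $i$, let
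\[
\Gamma(z,\tau)=
\begin{cases}
w_i\big(n(z),e(z,\tau)\big)-c_i-U(h,\tau) & \text{if $z=(h,i)$ is an entry position,}\\[2pt]
-v_i\big(n(z)\big)-e(z,\tau) & \text{if $z$ is an exit position,}
\end{cases}
\]
and
\[
D(z)=\max_{\tau\in\T_i}\big\{W(z,\tau)\,\Gamma(z,\tau)-|z|\,R(z,\tau)\big\}.
\]
The penalty $|z|R$ is a continuous substitute for restricting the maximum to live types.

\begin{lem}\label{lem:fix}
There is a convention such that, at every position $z$,
\begin{enumerate}
\item[(C1)] for each $\tau$, $\alpha(\cdot|z,\tau)$ is supported on $\arg\max_b W(z,\tau)Q(z,\tau,b)$;
\item[(C2)] $g(z)>0$ implies $D(z)\ge0$, and $g(z)<1$ implies $D(z)\le0$.
\end{enumerate}
\end{lem}

\begin{proof}
We first show that $WU$ and $WQ$ are continuous in the convention. Truncate the continuation problem after $H$ dates. The public draws matter only through the declarations, so the truncated problem has finitely many pure strategies. For each of them, $W$ times the expected payoff is a polynomial in finitely many coordinates of $(\alpha,g)$. The truncated value times $W$ is the maximum of these polynomials. The truncation error is $O(\beta_i^H)$ uniformly over conventions, which gives continuity.

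The functions $W$ and $We$ are polynomials, and $Ww_i(m,e)$ is a linear combination of the terms $(Wv_i(n)+We)^+$. Hence $R$, $W\Gamma$, and $D$ are continuous too.

Map $(\alpha,g)$ to the set of $(\alpha',g')$ such that, at every $z$, each $\alpha'(\cdot|z,\tau)$ is supported on $\arg\max_b WQ$ and $g'(z)$ maximizes $g'(z)D(z)$ over $[0,1]$. Here $WQ$ and $D$ are computed under $(\alpha,g)$. This correspondence has nonempty convex values and a closed graph. By (F1) it has a fixed point, which satisfies (C1) and (C2).
\end{proof}

Fix this convention for the rest of the proof. Let $\P$ be the law of play under it, and let $\F_s$ be generated by the public history through date $s$. Almost surely, $L_j(x,t_j)>0$ for each firm's true type at each record $x$ that occurs. By Assumption \ref{as:supp}, it follows that almost surely
\begin{equation}\label{eq:pos}
W(x,\tau)>0\quad\text{for every type $\tau$ of every firm and every record $x$ that occurs.}
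\end{equation}

\subsubsection{The convention is an equilibrium}

Consider a type $\tau\in\T_i$ that uses any strategy without breaches while its rivals follow the convention. Let $r_k$ be its payoff at date $k$, net of entry costs. The firm has at most one turn at each date. Let the \emph{shortfall} $\ell_k$ be the optimal value at that turn minus the value of the choice actually made, followed by optimal play. Set $\ell_k=0$ if there is no turn. Bellman's equation says that $U(h_{k-1},\tau)$ is the conditional expectation of $\beta_i\{r_k+\ell_k+U(h_k,\tau)\}$. Iterating,
\begin{equation}\label{eq:bell}
U(h_s,\tau)=\E\Big[\sum_{k>s}\beta_i^{k-s}(r_k+\ell_k)\;\Big|\;\text{firm $i$'s information at date $s$}\Big].
\end{equation}

\begin{lem}\label{lem:eq}
If a turn at $z$ is closed, $W(z,\tau)>0$, and $\tau$ is live at $z$, then keeping its status is optimal for $\tau$. The convention is an equilibrium.
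\end{lem}

\begin{proof}
A closed turn requires $g(z)<1$. By (C2), $D(z)\le0$, and so $\Gamma(z,\tau)\le0$. Write $e=e(z,\tau)$ and $n=n(z)$.

At an entry position $z=(h,i)$, staying out leaves the record at $h$ and is worth $U(h,\tau)$. By Lemma \ref{lem:sec}(1), a breach is worth at most $w_i(n,e)-c_i$. This is at most $U(h,\tau)$ because $\Gamma(z,\tau)\le0$.

At an exit position, $\Gamma(z,\tau)\le0$ means $v_i(n)+e\ge0$. Staying is then worth at least $w_i(n-1,e)$ by Lemma \ref{lem:sec}(2). A breach is worth at most that amount by Lemma \ref{lem:sec}(1).

By (C1) and \eqref{eq:pos}, a type that follows the convention almost surely has no shortfall at open turns. It therefore remains live, and so has no shortfall at closed turns either. By \eqref{eq:bell} with $s=0$, it obtains its optimal value.
\end{proof}

\subsubsection{The values of live types become affine}

Fix a firm $i$. Let $\mathcal{L}_i\subseteq\T_i$ be the random set of types that are live at every date. It is $\F_\infty$-measurable and almost surely contains the true type.

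For $\tau\in\T_i$, define a law $\P^\tau$ as follows. Draw $(\varepsilon,t_{-i})$ from $p(\cdot\,|\,t_i=\tau)$, and draw $t_i'$ independently and uniformly from $\T_i$. Then let all firms follow the convention with the type profile $(t_i',t_{-i})$. This is the law of play when type $\tau$ imitates a randomly chosen type.

By Assumption \ref{as:supp}, every type profile is used with positive probability under both $\P$ and $\P^\tau$. Given the profile, the public history has the same law under both. Thus on $\F_\infty$ the density $d\P^\tau/d\P$ is bounded and bounded away from zero. In particular, ``almost surely'' has the same meaning for public events under all of these laws.

Under $\P^\tau$, the conditional law of $(\varepsilon,t_{-i})$ given the public history is the posterior of type $\tau$. Therefore
\[
e(h_s,\tau)=\E^\tau[\varepsilon_i|\F_s]\longrightarrow e_\infty(\tau):=\E^\tau[\varepsilon_i|\F_\infty]\qquad\text{almost surely.}
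\]

\begin{lem}\label{lem:aff}
There are random variables $X_s$ and $Y_s$, not depending on $\tau$, such that almost surely
\[
U(h_s,\tau)-X_s\,e_\infty(\tau)-Y_s\longrightarrow0\qquad\text{for every }\tau\in\mathcal{L}_i .
\]
\end{lem}

\begin{proof}
Write $\sum_{k>s}\beta_i^{k-s}r_k=A_s\varepsilon_i+B_s$. Here $A_s$ is the discounted number of future dates at which firm $i$ trades, and $B_s$ collects the terms $v_i(\cdot)$ and the entry costs. Both are uniformly bounded functions of the public history. Set $X_s=\E[A_s|\F_s]$ and $Y_s=\E[B_s|\F_s]$.

Apply \eqref{eq:bell} to the imitating strategy of type $\tau$, and condition on $\F_s$. On the event $\{\tau\in\mathcal{L}_i\}$ all shortfalls vanish. At open turns this follows from zero regret and \eqref{eq:pos}, and at closed turns from Lemma \ref{lem:eq}. Since shortfalls are bounded, there is a constant $C$ with
\[
\big|U(h_s,\tau)-\E^\tau[A_s\,e_\infty(\tau)+B_s\,|\,\F_s]\big|\le C\,\P^\tau(\tau\notin\mathcal{L}_i\,|\,\F_s).
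\]
By (F2), the right side tends to zero almost surely on $\{\tau\in\mathcal{L}_i\}$. Also by (F2), $\E^\tau[\,|e_\infty(\tau)-e(h_s,\tau)|\;|\,\F_s]\to0$. Hence, on that event,
\[
U(h_s,\tau)=\E^\tau[A_s|\F_s]\,e_\infty(\tau)+\E^\tau[B_s|\F_s]+o(1).
\]
Finally, let $Z=d\P^\tau/d\P$ on $\F_\infty$ and $Z_s=\E[Z|\F_s]$. Then
\[
\E^\tau[A_s|\F_s]-X_s=\E[(Z-Z_s)A_s\,|\,\F_s]/Z_s ,
\]
which tends to zero by (F2). The same argument applies to $B_s$.
\end{proof}

\subsubsection{Entry and exit stop}

We need two more almost sure limits. For firm $i$, let $\mathcal{G}_s$ be generated by the public history up to and including its choice at date $s$, or through the end of date $s$ if it has no turn then. Thus $\F_{s-1}\subseteq\mathcal{G}_s\subseteq\F_s$. If firm $i$ has a turn at position $z_s$ at date $s$, then $e(z_s,\tau)=\E^\tau[\varepsilon_i|\mathcal{G}_s]$, because its own choice is uninformative under $\P^\tau$. Along such dates, almost surely,
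\begin{equation}\label{eq:econv}
e(z_s,\tau)\longrightarrow e_\infty(\tau).
\end{equation}

Let $\mathcal{O}_i$ be the set of dates $k$ such that firm $i$ is inactive at $h_k$ and $g(h_k,i)>0$. At these dates $U(h_k,\tau)\ge0$, since the firm can stay out forever. Define
\[
M_s(\tau)=\sup\{U(h_k,\tau):k\ge s,\ k\in\mathcal{O}_i\},
\]
with $\sup\emptyset=0$. This sequence is bounded and decreases to a limit $M_\infty(\tau)\ge0$. By (F2), almost surely,
\begin{equation}\label{eq:mconv}
\E^\tau[M_s(\tau)\,|\,\mathcal{G}_s]\longrightarrow M_\infty(\tau).
\end{equation}

\begin{lem}\label{lem:exit}
Almost surely, if firm $i$ exits at position $z_s$ at date $s$ and $\tau$ is live after this exit, then $Q(z_s,\tau,0)\le\E^\tau[M_s(\tau)\,|\,\mathcal{G}_s]$.
\end{lem}

\begin{proof}
The event described belongs to $\mathcal{G}_s$. On it, $Q(z_s,\tau,0)=\E^\tau[U(h_s,\tau)|\mathcal{G}_s]$. Let $\kappa$ be the first date $k\ge s$ in $\mathcal{O}_i$, with $\kappa=\infty$ if there is none. At dates $k$ with $s<k\le\kappa$, all turns of firm $i$ are closed. So it remains inactive and earns nothing, $\tau$ remains live, and by Lemma \ref{lem:eq} there is no shortfall. Iterating Bellman's equation up to $\kappa$ gives
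\[
Q(z_s,\tau,0)=\E^\tau\big[\mathbf{1}\{\kappa<\infty\}\,\beta_i^{\kappa-s}\,U(h_\kappa,\tau)\,\big|\,\mathcal{G}_s\big].
\]
The integrand is at most $M_s(\tau)$.
\end{proof}

There are finitely many firms and types. Hence almost every path has infinitely many trading dates and satisfies \eqref{eq:pos}, \eqref{eq:econv}, \eqref{eq:mconv}, and Lemmas \ref{lem:aff} and \ref{lem:exit} for all of them at once. Fix such a path, and suppose that it does not settle.

Let $n=\liminf_s|a^s|$. Eventually at least $n$ firms are always active. There are infinitely many entries, so the number of active firms exceeds $n$ infinitely often, and it returns to $n$ infinitely often. Exits occur one at a time. Therefore some firm $i$ exits infinitely often at positions with $n+1$ active firms. This firm also enters infinitely often, so $\mathcal{O}_i$ is infinite. Let $\underline{\tau}$ and $\overline{\tau}$ minimize and maximize $e_\infty(\tau)$ over $\mathcal{L}_i$, with values $\underline{e}$ and $\overline{e}$.

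\medskip
\noindent\emph{Step 1: eventually only types in $\mathcal{L}_i$ open turns.}
If $\tau\notin\mathcal{L}_i$, its regret is eventually bounded below by a positive number. The length of the record tends to infinity and $W\Gamma$ is bounded, so the term for $\tau$ in $D(z)$ is eventually negative. By (C2) and \eqref{eq:pos}, every position $z$ of firm $i$ whose record occurs sufficiently late on the path satisfies
\begin{equation}\label{eq:late}
g(z)>0\quad\Longrightarrow\quad\Gamma(z,\tau)\ge0\ \text{ for some }\tau\in\mathcal{L}_i .
\end{equation}

\medskip
\noindent\emph{Step 2: the lowest type is unprofitable with $n$ rivals.}
Exits take place only at open turns. Apply \eqref{eq:late} to the exits of firm $i$ from $n+1$ active firms. Each late one has a type $\tau\in\mathcal{L}_i$ with $v_i(n+1)+e(z_s,\tau)\le0$. By \eqref{eq:econv}, $v_i(n+1)+\underline{e}\le0$. Therefore $w_i(n,\underline{e})=0$.

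\medskip
\noindent\emph{Step 3: an upper bound on the highest type's value of waiting.}
Consider the convex function
\[
f_k(e)=w_i(n,e)-X_k\,e-Y_k .
\]
By Lemma \ref{lem:aff}, $f_k(e_\infty(\tau))=w_i(n,e_\infty(\tau))-U(h_k,\tau)+o(1)$ for all $\tau\in\mathcal{L}_i$. Let $k\to\infty$ within $\mathcal{O}_i$. Step 2 and $U(h_k,\underline{\tau})\ge0$ give $f_k(\underline{e})\le o(1)$.

By \eqref{eq:late} and $|a^k|\ge n$, there is a type $\tau_k\in\mathcal{L}_i$ with
\[
U(h_k,\tau_k)\le w_i\big(|a^k|,e(h_k,\tau_k)\big)-c_i\le w_i\big(n,e_\infty(\tau_k)\big)-c_i+o(1).
\]
Thus $f_k(e_\infty(\tau_k))\ge c_i-o(1)$. A convex function on $[\underline{e},\overline{e}]$ attains its maximum at an endpoint. Since $c_i>0$, that endpoint cannot be $\underline{e}$ for large $k$. Hence $f_k(\overline{e})\ge c_i-o(1)$, which gives
\begin{equation}\label{eq:upper}
0\le M_\infty(\overline{\tau})\le w_i(n,\overline{e})-c_i .
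\end{equation}
In particular $w_i(n,\overline{e})>0$, and so $v_i(n+1)+\overline{e}>0$.

\medskip
\noindent\emph{Step 4: the highest type would not exit.}
Let $s\to\infty$ along the dates at which firm $i$ exits from $n+1$ active firms. Type $\overline{\tau}$ is always live, so each of these exits is optimal for it. By Lemmas \ref{lem:exit} and \ref{lem:sec}(2),
\[
\E^{\overline{\tau}}[M_s(\overline{\tau})\,|\,\mathcal{G}_s]\ \ge\ Q(z_s,\overline{\tau},0)\ \ge\ Q(z_s,\overline{\tau},1)\ \ge\ v_i(n+1)+e(z_s,\overline{\tau})+w_i\big(n,e(z_s,\overline{\tau})\big).
\]
Taking limits with \eqref{eq:econv} and \eqref{eq:mconv} yields $M_\infty(\overline{\tau})>w_i(n,\overline{e})$. This contradicts \eqref{eq:upper}.

Almost every path therefore settles, and the convention is an equilibrium by Lemma \ref{lem:eq}. $\square$

\subsection{Proof of Theorem \ref{thm:limit}}

\begin{enumerate}
\item Let $\mathcal{H}_s$ be firm $i$'s information at the end of date $s$. Let $\hat e_s=\E[\varepsilon_i|\mathcal{H}_s]$, which converges almost surely to $\hat e_\infty=\E[\varepsilon_i|\mathcal{H}_\infty]$. Let $V_s$ be the firm's equilibrium continuation payoff given $\mathcal{H}_s$. Almost surely, $V_s$ is at least the payoff of any given continuation strategy. Otherwise, switching to that strategy on the event where it does better would be a profitable deviation.

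By (F2), the conditional probability that the profile ever changes after date $s$ tends to zero almost surely. Future trading dates are independent of $\mathcal{H}_s$ and $\varepsilon$. Hence
\[
V_s\longrightarrow\frac{\beta_i\mu}{1-\beta_i}\,\E[u_i(a^\infty,\varepsilon)\,|\,\mathcal{H}_\infty].
\]
The firm can exit before the next round of trade and never return, so $V_s\ge0$.

If it is inactive at date $s$, it can also use the following strategy. It enters if drawn at date $s+1$, and then trades at date $s+2$ if that is a trading date. It never enters or trades otherwise. At date $s+2$ it faces at most $|a^s|$ rivals, so
\[
V_s\ge\beta_i\lambda\left[-c_i+\beta_i\mu\big(v_i(|a^s|+1)+\hat e_s\big)\right].
\]
Letting $s\to\infty$, we obtain almost surely
\begin{equation}\label{eq:point}
a_i^\infty=1\ \Rightarrow\ v_i(|a^\infty|)+\hat e_\infty\ge0,\qquad
a_i^\infty=0\ \Rightarrow\ v_i(|a^\infty|+1)+\hat e_\infty\le\eta .
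\end{equation}
Both $t_i$ and $a^\infty$ are $\mathcal{H}_\infty$-measurable. Taking expectations conditional on them gives \eqref{eq:approx}.

\item The rational expectations equilibria are the solutions of a finite system of linear inequalities. By part 1, the long-run outcome function violates each inequality by at most $\eta$. By (F3), it suffices to show that the system is feasible.

We use the argument of \citet{berry}. For each $t$ with $p(t)>0$, call firm $j$ viable at $n$ if $v_j(n)+\E[\varepsilon_j|t]\ge0$. Let $n$ be the largest number such that at least $n$ firms are viable at $n$, with $n=0$ if there is none. If $n<I$, at most $n$ firms are viable at $n+1$. Activate $n$ firms that are viable at $n$, including all those viable at $n+1$. No firm gains by switching conditional on $t$, and summing over $t_{-i}$ gives \eqref{eq:bse}.

\item Here $\hat e_\infty=\varepsilon_i$. By the choice of $\eta$, the second inequality in \eqref{eq:point} implies $v_i(|a^\infty|+1)+\varepsilon_i\le0$. So \eqref{eq:point} gives the Nash conditions at $\varepsilon$. $\square$
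\end{enumerate}

\subsection{Proof of Corollary \ref{cor:bse}}

$(\Leftarrow)$ Apply \eqref{eq:approx} in each expansion and sum over firm $i$'s additional signal. The resulting decision rule satisfies \eqref{eq:bse} with $\eta$ in place of zero. Let $\eta\to0$.

$(\Rightarrow)$ Let $\sigma$ be a Bayes stable equilibrium. As in Theorem 1 of \citet{koh}, add a public signal $a$ drawn from $\sigma(\cdot|\varepsilon,t)$. Start the market at $a$, prescribe that nobody moves, and let any move trigger retaliation. Put $e=\E[\varepsilon_i|t_i,a]$.

An inactive firm has $v_i(|a|+1)+e\le0$, so $w_i(|a|,e)=0$. An active firm has $v_i(|a|)+e\ge0$, so staying forever yields at least $w_i(|a|-1,e)$. By Lemma \ref{lem:sec}(1), neither gains by moving. For all entry costs, this is a settling equilibrium with long-run rule $\sigma$. $\square$

\subsection{Proof of Theorem \ref{thm:learning}}

Let $\theta_i=(t_i,\varepsilon_i)$. Call a firm \emph{informed} at a record if it has already traded. Its type is $\theta_i$ if it is informed and $t_i$ otherwise. We adapt the construction in the proof of Theorem \ref{thm:main}.

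The probabilities $\alpha$ are indexed by current types. The likelihood $L_j(x,\theta_j)$ uses, at each turn, the type that firm $j$ had at that turn. The weight $W(x,\tau)$ is the sum of $p(\theta)\prod_{j\neq i}L_j(x,\theta_j)$ over the profiles $\theta$ consistent with $\tau$. The values $U$ and $Q$ take account of future learning. At all positions of an uninformed firm we set $g=1$. At positions of an informed firm we define $\Gamma$ and $D$ as before, counting regret only over the turns taken since it became informed.

The truncation argument in Lemma \ref{lem:fix} still gives continuity. We obtain a convention that satisfies (C1) everywhere and (C2) at the positions of informed firms. The support condition gives \eqref{eq:pos}. Only informed firms face closed turns. They learn nothing more from their profits, so Lemma \ref{lem:sec} applies to them with $e=\varepsilon_i$. Lemma \ref{lem:eq} follows as before, and the convention is an equilibrium.

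Let $N_i$ be the event that firm $i$ never trades. An entry at date $s$ is worth at most $-c_i+C\,\P(N_i^c|\mathcal{H}_s)$ for a constant $C$, and in equilibrium it must be worth at least zero. By (F2), the conditional probability tends to zero almost surely on $N_i$. Hence, almost surely, a firm that enters infinitely often is eventually informed.

For an informed type $\tau$, define $\P^\tau$ using the profile $\theta$ in place of $t$. By the support condition, its density on $\F_\infty$ is again bounded and bounded away from zero. The proofs of Lemmas \ref{lem:aff} and \ref{lem:exit} involve firm $i$'s values only from the current date on, so they apply from the date at which it becomes informed. The firm selected before Step 1 enters infinitely often and is therefore eventually informed. Steps 1--4 then give the same contradiction, and the equilibrium settles.

The proof of \eqref{eq:approx} remains valid when $\mathcal{H}_s$ includes observed profits. The system \eqref{eq:bse} over decision rules is feasible, because it contains the rational expectations equilibrium constructed above. The distance bound follows from (F3). $\square$

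\subsection{Verification of the Examples}\label{sec:ex}

\emph{Example \ref{ex:turns}.} On the proposed path, an entrant is a monopolist at the next trading date. Each spell of activity is therefore worth at least $\beta\mu-c>0$ when it begins. It follows that conforming at any turn is worth at least $\beta\lambda(\beta\mu-c)$. A firm that deviates while its rival is active faces that rival forever and earns at most $d/(1-\beta)$, which is no more.

The only other deviation is exit by the sole active firm. Let $J$ be the expected discounted number of future trading dates before its rival is next drawn. The deviation yields at most $J+d/(1-\beta)$. Conforming yields at least $1+J$, which is larger.

\medskip
\noindent\emph{Example \ref{ex:cycle}.} The stated profiles are Nash equilibria at $\xi=2$ and $\xi=-2$, respectively, so they form a rational expectations equilibrium. In any equilibrium of the adjustment game, firm 4 never enters, and if initially active it exits at the first trading date. Its behavior reveals nothing, so the other firms always expect $\xi$ to be zero.

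Suppose the equilibrium settles. The derivation of \eqref{eq:point} uses only that an inactive firm earns zero and that a rival's exit cannot lower profits. For $i\in\{1,2,3\}$, it shows that $a_i^\infty=1$ requires $1-2a_{i+1}^\infty\ge0$, and that $a_i^\infty=0$ requires $1-2a_{i+1}^\infty\le\eta<1$. Thus $a_i^\infty=1-a_{i+1}^\infty$ around a cycle of length three, which is impossible. $\square$

\end{document}
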